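\documentclass[10pt]{article}
\title{Beyond Clarke Stationarity: The Minimal Subdifferentials for Proximal Steps in Minimax Problems Are Indexed by the Primes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\gph}{\operatorname{gph}}
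\newcommand{\ran}{\operatorname{ran}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\maketitle

\begin{abstract}
\noindent
For nonsmooth minimax problems with bilinear coupling and star quasiconvex partial functions, every proximal step is known to exist when stationarity is understood in the sense of Clarke. We determine how far this notion can be sharpened for locally Lipschitz functions that are semialgebraic or, more generally, definable. For each prime \(p\), we define a subdifferential \(\partial_p\) by deleting from the graph of the Clarke subdifferential the pieces whose multiplicity is divisible by \(p\). It obeys Fermat's rule and the sum and chain rules. Although its values need not be convex, or even acyclic, every proximal step still exists. Conversely, we prove that a subdifferential satisfying three mild axioms guarantees all proximal steps only if it contains some \(\partial_p\). Hence there is no smallest such subdifferential, and there is exactly one minimal one for each prime. Necessity already holds for strongly star-convex partial functions, identity coupling, one smooth player and a single proximal parameter. In particular, the limiting and symmetric subdifferentials fail, and for any two primes there is a problem whose two sets of proximal steps are nonempty and disjoint.
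\end{abstract}

\section{Introduction} \label{sec:intro}

Let $\phi:\R^{n_1}\to\R$ and $\psi:\R^{n_2}\to\R$ be locally Lipschitz, let $A\in\R^{n_2\times n_1}$, and consider
\begin{equation}\label{eq:minimax}
 \min_{x}\max_{y}\ \cL(x,y),\qquad \cL(x,y):=\phi(x)-\psi(y)-\ip{Ax}{y}.
\end{equation}
Each choice of a subdifferential $\partial$ gives a saddle operator
\begin{equation}\label{eq:saddle}
 T^\partial_{\cL}(x,y):=\bigl(\partial\phi(x)-A^\top y\bigr)\times\bigl(\partial\psi(y)+Ax\bigr)
\end{equation}
and an inexact proximal point iteration
\begin{equation}\label{eq:ppa}
 z_k+e_k\in z_{k+1}+c_kT^\partial_{\cL}(z_{k+1}),\qquad c_k>0,\qquad \norm{e_k}\leq\varepsilon_k .
\end{equation}
A step is a $\partial$-stationary point of a regularized copy of \eqref{eq:minimax}. For the Clarke subdifferential $\partial^C$, Brito, Lara and Yuan \cite[Corollary~5.6]{BLY} proved that all steps exist if the partial functions of $\cL$ are star quasiconvex at a saddle point. They derive this from a Zarantonello-type surjectivity theorem for star-monotone operators \cite[Theorem~3.1]{BLY}. Their convergence estimates hold for every choice of the steps, so they pass unchanged to any smaller subdifferential. Their existence theorem does not, because each of its four frameworks requires convex values.

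Convexification, however, creates stationary points. For instance, the origin is Clarke stationary for $\bigl||x_1|+x_2\bigr|+x_1/2$, although this function increases strictly along every curve $|x_1|+x_2=\text{const}$. We therefore ask:
\begin{center}
\emph{How small can $\partial$ be if every proximal step is to exist?}
\end{center}

For minimization, the limiting subdifferential $\partial^L$ suffices, since one may take a global minimizer of the subproblem. By a theorem of Ioffe \cite{Ioffe84}, it is also the smallest subdifferential with a closed graph, Fermat's rule and a basic sum rule. With two players, $\partial^L$ already fails on $\R\times\R$ (Example~\ref{ex:limiting}). We show that no smallest subdifferential takes its place. There are infinitely many minimal ones, one for each prime number.

The monkey saddles $\Theta_k(r\cos t,r\sin t):=r\cos kt$ illustrate the result. One may declare the origin nonstationary for $\Theta_3$ and still keep the usual calculus and every proximal step of every problem. One may do the same for $\Theta_4$. One cannot do it for both, and one can never do it for $\Theta_2$. The reason is that these critical points have multiplicities $2$, $3$ and $1$, respectively.

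Refinements of $\partial^C$ suited to critical point theory were proposed by Campa and Degiovanni \cite{CD} and by Vichery \cite{Vichery}. The homological subdifferential of \cite{Vichery} is the closest to ours. It lies between $\partial^L$ and $\partial^C$ and has sum and product rules. It retains every point at which the local homology of the sublevel sets changes, and hence the origin for every $\Theta_k$ with $k\geq2$. Integer multiplicities on graphs of generalized gradients and normal cones are not new either: they appear in the gradient and normal cycles of Fu \cite{Fu89,Fu94} and in Kashiwara's characteristic cycle \cite[Chapter~IX]{KS}. We use an elementary version of them, based on the Brouwer degree and on the small dimension of definable subdifferential graphs \cite{BDLS,DL}. To our knowledge, their reduction modulo $p$ has not been used to define stationarity, and no minimality theorem was known for two players.

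The main work is the necessity part. Hopf's extension theorem gives an inclusion without solutions, but it involves an arbitrary vector field, whereas \eqref{eq:saddle} only allows subgradients and a linear coupling. We remove the vector field by means of a uniformly small function with a large slope at its partially stationary points (Lemma~\ref{lem:slope}). Its construction uses many copies of one function, modified by a grid of positive and negative quadratic terms. This device is borrowed from the PPAD-hardness proof of Bernasconi and Castiglioni \cite{BC} (see also \cite{BCCH}), and the subsequent rescaling is in the spirit of convex integration \cite{Gromov}. The form of the answer was suggested by Thomason's classification of dense triangulated subcategories \cite{Thomason}, which the proofs do not use.

\medskip

{\bf Our contributions} concern locally Lipschitz definable functions in finite dimensions:
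\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=2.2em]
 \item \emph{Existence.} For each prime $p$, we construct $\partial_p$ with $\partial^L\subset\partial_p\subset\partial^C$. It satisfies the sum rule, and the chain and product rules with smooth maps (Theorem~\ref{thm:calculus}). For star-monotone operators $T$ built from it, $\Id+cT$ is surjective for every $c>0$ (Theorem~\ref{thm:surj}).

 \item \emph{Minimality.} A subdifferential in the sense of Definition~\ref{def:subdiff} guarantees all proximal steps if and only if it contains some $\partial_p$ (Theorem~\ref{thm:main}). The $\partial_p$ are pairwise incomparable, so they are exactly the minimal ones.

 \item \emph{Minimax problems.} The iteration \eqref{eq:ppa} can be run with $\partial_p$-stationary steps at the rates of \cite{BLY}. The choice of $p$ matters for individual problems: no step need be stationary for two given primes at once (Corollaries~\ref{cor:ppa} and~\ref{cor:two-primes}).
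\end{enumerate}

Section~\ref{sec:prelim} fixes the axioms and the tools. Section~\ref{sec:existence} constructs $\partial_p$ and proves surjectivity, and Section~\ref{sec:minimal} proves the classification. Section~\ref{sec:applications} draws the consequences for \eqref{eq:ppa}, and Section~\ref{sec:conclusions} lists what remains open.

\section{Preliminaries and Basic Definitions} \label{sec:prelim}

Open and closed Euclidean balls are written $B(x,r)$ and $\overline B(x,r)$, and $\bd U$ is the boundary of $U$. An operator $T:\R^n\rightrightarrows\R^n$ is \emph{star-monotone} at a zero $x^\ast$ if $\ip{u}{x-x^\ast}\geq0$ for all $(x,u)\in\gph(T)$; see \cite{BLY,KL}. Let $x^\ast$ minimize $h$ and let $\gamma\geq0$. Then $h$ is \emph{star quasiconvex}, respectively \emph{star-convex}, at $x^\ast$ with modulus $\gamma$ if
\[
 h\bigl(x^\ast+t(x-x^\ast)\bigr)+\tfrac{\gamma}{2}\,t(1-t)\norm{x-x^\ast}^2
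\]
is at most $h(x)$, respectively at most $th(x)+(1-t)h(x^\ast)$, for all $x$ and all $t\in[0,1]$. The second property implies the first, and ``strongly'' means $\gamma>0$. We call $\cL$ \emph{star quasiconvex--concave} if it has a saddle point $z^\ast=(x^\ast,y^\ast)$ such that $\cL(\cdot,y^\ast)$ and $-\cL(x^\ast,\cdot)$ are star quasiconvex at $x^\ast$ and $y^\ast$. Its Clarke saddle operator is then star-monotone at $z^\ast$ \cite[Corollary~5.6]{BLY}.

We fix an o-minimal structure on the real field. The reader may replace ``definable'' by ``semialgebraic'' everywhere. We use the standard facts on stratification, dimension of images and fibers, monotonicity and curve selection \cite{vdD,vdDM}. Let $\D_n$ be the set of locally Lipschitz definable functions $\R^n\to\R$. A map is called \emph{smooth} if it is definable and $C^1$; piecewise polynomials supply smooth cutoff functions. Each $f\in\D_n$ is $C^2$ on an open set of full measure, and
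\[
 \Gamma_f:=\gph(\partial^Cf)
\]
is closed and definable. We refer to \cite{Clarke} for $\partial^C$ and to \cite{Mord,RW} for $\partial^L$.

\begin{theorem}[Projection formula {\cite[Corollary~9]{BDLS}}] \label{thm:projection}
For $f\in\D_n$, there is a finite partition of $\R^n$ into definable $C^1$ manifolds $X$, called strata, such that $f|_X$ is $C^1$ and $\ip{\xi}{v}=D(f|_X)(x)v$ for all $x\in X$, all $\xi\in\partial^Cf(x)$ and all $v$ tangent to $X$ at $x$.
\end{theorem}

\begin{theorem}[Hopf's extension theorem {\cite[Chapter~3, \S6]{GP}}] \label{thm:hopf}
Let $\Omega$ be a compact connected oriented $n$-manifold with boundary, $n\geq2$. A continuous map from its boundary to $\Sph^{n-1}$ extends continuously to $\Omega$ if its degree is zero.
\end{theorem}

We write $\deg(\cdot,U)$ for the Brouwer degree at $0$ on a bounded open set $U\subset\R^n$ \cite{Deimling}. Let $T$ be upper semicontinuous on $\overline U$, with nonempty compact convex values and no zero on $\bd U$. All continuous maps whose graphs lie sufficiently near $\gph(T)$ have the same degree, which defines $\deg(T,U)$ \cite{CL}. This degree has the usual properties, and it takes the same value on two such operators if one is contained in the other.

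Suppose that $\partial$ assigns an operator $\partial f:\R^n\rightrightarrows\R^n$ to every $n\geq1$ and $f\in\D_n$. We write $\partial\subset\partial'$ if $\partial f(x)\subset\partial'f(x)$ for all $f$ and $x$. A \emph{composite operator} on $\R^n$ is one of the form
\begin{equation}\label{eq:composite}
 T^\partial(x)=F(x)+\sum_{j=1}^kM_j(x)\,\partial f_j\bigl(G_j(x)\bigr),
\end{equation}
where $f_j\in\D_{n_j}$, and $F$, $G_j$ and the $n\times n_j$ matrices $M_j$ are continuous. The saddle operator \eqref{eq:saddle} is an example. A \emph{representation} of $h\in\D_n$ is an identity
\begin{equation}\label{eq:rep}
 h=a_0+\sum_{j=1}^ka_j\cdot(f_j\circ G_j),
\end{equation}
with $f_j\in\D_{n_j}$ and with $a_j$ and $G_j$ smooth. Its \emph{formal derivative} is the composite operator
\[
 \Delta^\partial h(x):=\nabla a_0(x)+\sum_{j=1}^k\Bigl(f_j(G_j(x))\nabla a_j(x)+a_j(x)DG_j(x)^\top\partial f_j(G_j(x))\Bigr),
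\]
which depends on the representation. We call \eqref{eq:rep} \emph{separated} if $a_1,\dots,a_k\geq0$ and $G=(G_1,\dots,G_k)$ is a submersion, so that the nonsmooth terms act on independent variables. For $\partial=\partial^C$ we write $T^C$ and $\Delta^C$.

\begin{definition}[Subdifferential] \label{def:subdiff}
The rule $\partial$ is a \emph{subdifferential} if:
\begin{enumerate}[label=\textnormal{(D\arabic*)},leftmargin=2.8em]
 \item $\gph(\partial f)$ is closed, and $\emptyset\neq\partial f(x)\subset\partial^Cf(x)$ for all $f$ and $x$;
 \item $\partial f(x)=\partial g(x)$ whenever $f=g$ near $x$;
 \item $\partial h\subset\Delta^\partial h$ for every separated representation.
\end{enumerate}
\end{definition}

Axiom (D3) is a nonlinear version of the rules for affine substitutions and separable sums in Ioffe's axioms \cite{Ioffe12}. No general sum rule is assumed. By their standard calculus, $\partial^C$, $\partial^L$ and the symmetric subdifferential $\partial^Lf\cup(-\partial^L(-f))$ satisfy (D1)--(D3).

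\begin{remark}[Consequences of the axioms] \label{rem:axioms}
Applying (D3) in both directions shows that $\partial$ commutes with translations and that $\partial(f+a)=\partial f+\nabla a$ for smooth $a$. By (D1), $\partial f(x)$ contains all limits at $x$ of gradients taken in the open set where $f$ is $C^2$. Hence $\co\partial f(x)=\partial^Cf(x)$ \cite[Theorem~2.5.1]{Clarke}, and $T^C$ is star-monotone whenever $T^\partial$ is.

The intersection of two subdifferentials is again one. It contains the limits of gradients, which gives (D1), and (D2) is clear. For (D3), note that $DG(x)^\top$ is injective. Thus an element of the formal derivative determines the subgradient of $f_j$ when $a_j(x)>0$, while that subgradient is irrelevant when $a_j(x)=0$.
\end{remark}

\section{Zarantonello-type Theorems Modulo a Prime} \label{sec:existence}

\subsection{Multiplicities}

We begin with a version of the dimension bound of \cite{DL}.

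\begin{lemma}[Small graphs] \label{lem:dimension}
For every representation \eqref{eq:rep}, $\gph(\Delta^Ch)$ is definable and has dimension at most $n$. In particular, $\dim\Gamma_f=n$ for $f\in\D_n$.
\end{lemma}

\begin{proof}
Definability is clear. Partition $\R^n$ into finitely many definable $C^1$ manifolds $Y$ such that each $G_j$ maps each $Y$ into a single stratum for $f_j$. For $x\in Y$, the map $DG_j(x)$ sends vectors tangent to $Y$ to vectors tangent to that stratum. By Theorem~\ref{thm:projection}, any two elements of $\Delta^Ch(x)$ therefore differ by a vector normal to $Y$. Hence $\dim\Delta^Ch(x)\leq n-\dim Y$, and the part of the graph over $Y$ has dimension at most $n$.
\end{proof}

Let $f_j\in\D_{n_j}$ for $1\leq j\leq k$, and put $N:=\sum_jn_j$ and $\Gamma:=\Gamma_{f_1}\times\dots\times\Gamma_{f_k}\subset\R^{2N}$. With the standard mollifications $f_j^\varepsilon$, define $\gamma_\varepsilon(x):=\bigl(x_j,\nabla f_j^\varepsilon(x_j)\bigr)_{j}$ for $x\in\R^N$. We have $\nabla f_j^\varepsilon(x_j)\in\co\partial^Cf_j(\overline B(x_j,\varepsilon))$, and $\partial^Cf_j$ is upper semicontinuous with compact convex values. Therefore
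\begin{equation}\label{eq:mollify}
 \varepsilon_i\downarrow0,\ \ x^i\to x\quad\Longrightarrow\quad\{\gamma_{\varepsilon_i}(x^i)\}_i\text{ is bounded, with all cluster points in }\Gamma .
\end{equation}
So a compact set that misses $\Gamma$ also misses $\gamma_\varepsilon(\R^N)$ for small $\varepsilon$.

Let $W\subset\R^{2N}$ be bounded and open, and let $\Xi:\overline W\to\R^N$ be continuous with no zero on $\Gamma\cap\bd W$. We set
\[
 \deg_\Gamma(\Xi,W):=\deg\bigl(\Xi\circ\gamma_\varepsilon,\gamma_\varepsilon^{-1}(W)\bigr)\qquad\text{for small }\varepsilon>0 .
\]
The compact set $\Xi^{-1}(0)\cap\bd W$ misses $\Gamma$. Hence the right-hand side is defined, and it is independent of small $\varepsilon$ by homotopy invariance with varying domains. The same compactness argument transfers the following properties from the Brouwer degree:
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=2.2em]
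 \item $\deg_\Gamma$ is invariant under homotopies with no zero on $\Gamma\cap\bd W$;
 \item it is additive over finitely many disjoint open subsets of $W$ that together contain all zeros of $\Xi$ in $\Gamma\cap\overline W$;
 \item it is multiplicative for product maps on product sets, and replacing $\Xi$ by $M\Xi$, with $M$ an invertible matrix, multiplies it by $\sgn\det M$.
\end{enumerate}

A point $z\in\Gamma$ is \emph{regular} if $\Gamma$ is an $N$-dimensional $C^1$ submanifold near $z$. It is a \emph{nondegenerate zero} of a $C^1$ map $\Xi$ if, in addition, $\Xi(z)=0$ and $D\Xi(z)$ is injective on the tangent space $T_z\Gamma$. By Lemma~\ref{lem:dimension} and stratification, the nonregular points of $\Gamma_f$, for $f\in\D_n$, lie in finitely many $C^1$ manifolds of dimension less than $n$.

\begin{lemma}[Multiplicity] \label{lem:multiplicity}
For each regular $z\in\Gamma$ there is an integer $m_\Gamma(z)\geq0$ such that $|\deg_\Gamma(\Xi,W)|=m_\Gamma(z)$ whenever $z$ is a nondegenerate zero of $\Xi$ and $W$ is a sufficiently small neighborhood of $z$. Writing $m_f:=m_{\Gamma_f}$, the following assertions hold:
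\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=2.2em]
 \item If each $z_j\in\Gamma_{f_j}$ is regular, then $m_\Gamma(z_1,\dots,z_k)=\prod_jm_{f_j}(z_j)$.
 \item Let $z=(\bar x,\bar\xi)\in\Gamma_f$ be regular. There are matrices $E$ such that $(x,\xi)\mapsto Ex+\xi$ is injective on $T_z\Gamma_f$. For any of them, put $\ell(x):=E(x-\bar x)-\bar\xi$. Then $\bar x$ is an isolated zero of $\ell+\partial^Cf$, and
 \[
  m_f(z)=\bigl|\deg\bigl(\ell+\partial^Cf,B(\bar x,r)\bigr)\bigr|\qquad\text{for all small }r>0 .
 \]
 \item If $f$ is $C^2$ near $\bar x$, then $m_f(\bar x,\nabla f(\bar x))=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z$ be a nondegenerate zero of both $\Xi$ and $\Xi'$. Choose an invertible $M$ with $D\Xi'(z)=MD\Xi(z)$ on $T_z\Gamma$. For $z'\in\Gamma$ near $z$, we have $\Xi'(z')-M\Xi(z')=o(\norm{z'-z})$, while $\norm{M\Xi(z')}$ is at least a positive multiple of $\norm{z'-z}$. So the linear homotopy from $\Xi'$ to $M\Xi$ has no zero on $\Gamma$ near $z$ other than $z$. Properties (i)--(iii) give the first assertion and (a).

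(b): The subspaces $\{\xi=-Ex\}$ are dense in the Grassmannian of $n$-planes in $\R^{2n}$, and the complements of $T_z\Gamma_f$ form a nonempty open set. Hence $E$ exists, and $z$ is a nondegenerate zero of $\Xi(x,\xi):=\ell(x)+\xi$. A zero of $\Xi$ with $x$ near $\bar x$ is near $z$. Thus $z$ is the only zero on $\Gamma_f$ with $\norm{x-\bar x}\leq r$, if $r$ is small. For $W:=B(\bar x,r)\times B(0,R)$ with $R$ large, we have $\gamma_\varepsilon^{-1}(W)=B(\bar x,r)$ and $\Xi\circ\gamma_\varepsilon=\ell+\nabla f^\varepsilon$. Now use (ii) and \eqref{eq:mollify}.

(c): Take $\Xi(x,\xi):=x-\bar x$.
\end{proof}

\begin{definition}[Subdifferential modulo $p$] \label{def:modp}
For a prime $p$ and $f\in\D_n$, the operator $\partial_pf$ is defined by
\[
 \gph(\partial_pf):=\overline{\{z\in\Gamma_f:\ z\text{ is regular and }p\nmid m_f(z)\}} .
\]
For $\partial=\partial_p$ we write $T^p$ and $\Delta^p$.
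\end{definition}

\subsection{Surjectivity Without Convex Values}

\begin{lemma}[Localization of zeros] \label{lem:localization}
If $p\nmid\deg_\Gamma(\Xi,W)$, then $\Xi$ has a zero in $W\cap\prod_j\gph(\partial_pf_j)$.
\end{lemma}

\begin{proof}
Let $\Gamma'$ be the set of points of $\Gamma$ all of whose $k$ components are regular. It is a $C^1$ manifold of dimension $N$, open in $\Gamma$, and $\Gamma\setminus\Gamma'$ lies in finitely many $C^1$ manifolds of smaller dimension. Choose polynomial maps $\Xi_i\to\Xi$ uniformly on $\overline W$. By Sard's theorem, after subtracting constants that tend to zero, all zeros of $\Xi_i$ on $\Gamma$ lie in $\Gamma'$ and are nondegenerate.

For large $i$, property (i) gives $\deg_\Gamma(\Xi_i,W)=\deg_\Gamma(\Xi,W)$. The set $Z_i$ of zeros of $\Xi_i$ in $\Gamma\cap\overline W$ is compact and discrete, hence finite. By (ii) and Lemma~\ref{lem:multiplicity},
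\[
 \deg_\Gamma(\Xi,W)=\sum_{z\in Z_i}\pm\prod_{j=1}^km_{f_j}(z_j).
\]
Some term is not divisible by $p$, and the corresponding point lies in $\prod_j\gph(\partial_pf_j)$. A cluster point of these points as $i\to\infty$ lies in the same closed set and is a zero of $\Xi$ in $\overline W$. By hypothesis it is not on $\bd W$.
\end{proof}

\begin{proposition}[Existence principle] \label{prop:principle}
Let $T^C$ be a composite operator with no zero on the boundary of a bounded open set $U\subset\R^n$. If $p\nmid\deg(T^C,U)$, then $T^p$ has a zero in $U$.
\end{proposition}

\begin{proof}
Add the function $f_0:=0$ on $\R^n$ to the list $f_1,\dots,f_k$ in \eqref{eq:composite}. Denote the components of a point of the resulting $\Gamma$ by $(x,\xi_0)$ and $(y_j,\xi_j)$, and put $G:=(G_1,\dots,G_k)$. Define
\begin{align*}
 \Xi&:=\Bigl(F(x)+\sum_{j=1}^kM_j(x)\xi_j,\ y-G(x)\Bigr),\\
 W&:=\bigl\{x\in U,\ \norm{y-G(x)}<1,\ \norm{\xi}<R\bigr\}.
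\end{align*}
We take $R$ so large that the last inequality holds for all subgradients and all mollified gradients with $\varepsilon\leq1$ over the compact set $\{x\in\overline U,\ \norm{y-G(x)}\leq1\}$. A zero of $\Xi$ in $\Gamma\cap\overline W$ satisfies $y=G(x)$ and $0\in T^C(x)$, so it lies in $W$.

By \eqref{eq:mollify}, the map $T_\varepsilon:=F+\sum_jM_j\,(\nabla f_j^\varepsilon\circ G_j)$ has degree $\deg(T^C,U)$ on $U$ for small $\varepsilon$. On
\[
 \gamma_\varepsilon^{-1}(W)=\{x\in U,\ \norm{y-G(x)}<1\},
\]
the linear homotopy from $\Xi\circ\gamma_\varepsilon$ to $(T_\varepsilon(x),y-G(x))$ has a fixed zero set, because the two maps agree where $y=G(x)$. By excision, we may then enlarge the domain to $U\times B(0,R')$ with $R'>1+\max_{\overline U}\norm G$. There the homotopy $(T_\varepsilon(x),y-tG(x))$, $t\in[0,1]$, has no zero on the boundary. Hence $\deg_\Gamma(\Xi,W)=\deg(T^C,U)$, and Lemma~\ref{lem:localization} gives a zero of $T^p$ in $U$.
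\end{proof}

\begin{theorem}[Zarantonello-type theorem modulo $p$] \label{thm:surj}
If the composite operator $T^C$ is star-monotone at some $x^\ast\in\R^n$, then
\[
 \ran(\Id+cT^p)=\R^n\qquad\text{for every $c>0$ and every prime $p$.}
\]
\end{theorem}

\begin{proof}
Fix $v\in\R^n$ and $R>\norm{v-x^\ast}$. As in the a priori bound of \cite{BLY}, for $\norm{x-x^\ast}=R$ and $u\in T^C(x)$ we have
\[
 \ip{x+cu-v}{x-x^\ast}\geq R^2-R\norm{v-x^\ast}>0 .
\]
The linear homotopy to $\Id-x^\ast$ shows that the composite operator $\Id+cT^C-v$ has degree $1$ on $B(x^\ast,R)$. Apply Proposition~\ref{prop:principle}.
\end{proof}

\subsection{Calculus and Comparison}

The rule $\partial_p$ satisfies more than Definition~\ref{def:subdiff} requires.

\begin{theorem}[Calculus] \label{thm:calculus}
For every prime $p$, $\partial_p$ is a subdifferential, and the following assertions hold:
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=2.2em]
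 \item $\partial_ph\subset\Delta^ph$ for every representation, separated or not. In particular, $\partial_p(f+g)\subset\partial_pf+\partial_pg$ and $\partial_p(-f)=-\partial_pf$.
 \item $\partial^Lf\cup(-\partial^L(-f))\subset\partial_pf$. In particular, $0\in\partial_pf(x)$ at every local extremum $x$, and $\partial_pf=\partial^Cf$ if $f$ is convex or concave.
\end{enumerate}
\end{theorem}

\begin{proof}
The graph of $\partial_pf$ is a closed subset of $\Gamma_f$, and its definition is local. The values are nonempty by Lemma~\ref{lem:multiplicity}(c) and local boundedness. This gives (D1) and (D2), and (D3) is a case of (a).

(a): The graph of $\Delta^ph$ is closed. It therefore suffices to show that it contains each regular point $z=(\bar x,\bar\xi)\in\Gamma_h$ with $p\nmid m_h(z)$. Take $\ell$ from Lemma~\ref{lem:multiplicity}(b), and write $U_r:=B(\bar x,r)$.

By Lemma~\ref{lem:dimension}, the part of $\gph(\Delta^Ch)$ over $\bd U_r$ has dimension less than $n$ for all but finitely many $r$. Hence, for small $r$, the set $(\ell+\Delta^Ch)(\bd U_r)$ has empty interior, and there are arbitrarily small vectors $v$ outside it. Clarke's calculus \cite[Section~2.3]{Clarke} gives $\partial^Ch\subset\Delta^Ch$. For these small $v$ we obtain
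\[
 \deg(\ell-v+\Delta^Ch,U_r)=\deg(\ell-v+\partial^Ch,U_r)=\deg(\ell+\partial^Ch,U_r)=\pm m_h(z).
\]
By Proposition~\ref{prop:principle}, $v-\ell(x)\in\Delta^ph(x)$ for some $x\in U_r$. Letting $v\to0$ and $r\to0$ yields $\bar\xi\in\Delta^ph(\bar x)$.

(b): Suppose first that $\bar x$ is a strict local minimizer of $f$. We claim that, for $x\neq\bar x$ near $\bar x$, the set $\partial^Cf(x)$ contains no nonpositive multiple of $x-\bar x$. Otherwise, curve selection gives a definable $C^1$ curve of such points with $x(t)\to\bar x$ as $t\downarrow0$. For small $t$, the curve lies in one stratum and $\norm{x(t)-\bar x}$ increases. Theorem~\ref{thm:projection} then gives $\frac{d}{dt}f(x(t))\leq0$, which contradicts strict minimality.

By the claim and the linear homotopy to $\Id-\bar x$, the operator $\partial^Cf$ has degree $1$ on small balls around $\bar x$, and $\bar x$ is its only zero there. Proposition~\ref{prop:principle} gives $0\in\partial_pf(\bar x)$.

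If $\xi$ is a proximal subgradient of $f$ at an arbitrary point $\bar x$, apply this to $f-\ip{\xi}{\cdot}+K\norm{\cdot-\bar x}^2$ with $K$ large to get $\xi\in\partial_pf(\bar x)$. Limiting subgradients are limits of proximal ones \cite[Corollary~8.47]{RW}, so $\partial^L\subset\partial_p$. The rest follows from $\partial_p(-f)=-\partial_pf$.
\end{proof}

\begin{example}[Homogeneous functions] \label{ex:homogeneous}
Let $f\in\D_n$ be positively homogeneous, and put $K:=\partial^Cf(\Sph^{n-1})$. For $\xi\notin K$, set $w(\xi):=\deg(\partial^Cf-\xi,B(0,1))$. This function is locally constant and vanishes outside $\partial^Cf(0)$. Near $(0,\xi)$, the set $\Gamma_f$ coincides with $\{0\}\times\partial^Cf(0)$. Thus $(0,\xi)$ is regular exactly when $\xi$ is interior to $\partial^Cf(0)$, and Lemma~\ref{lem:multiplicity}(b) with $E=0$ then gives $m_f(0,\xi)=|w(\xi)|$. Consequently,
\[
 \xi\in\partial_pf(0)\iff p\nmid w(\xi)\qquad(\xi\notin K).
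\]
In the plane, $w(\xi)$ is the winding number around $\xi$ of the closed curve traced by the subgradients along the unit circle.

\medskip

\noindent $(a)$: For $f(x)=\bigl||x_1|+x_2\bigr|$, this curve is the polygon with successive vertices $(1,1)$, $(-1,1)$, $(1,-1)$, $(-1,-1)$. Hence, for every $p$,
\[
 \partial_pf(0)=\{\xi:\ |\xi_1|\leq|\xi_2|\leq1\},\qquad\text{whereas}\qquad\partial^Cf(0)=[-1,1]^2 .
\]
So every $\partial_p$ rejects the Clarke stationary point of $f+x_1/2$ mentioned in the introduction.

\medskip

\noindent $(b)$: For the semialgebraic function $\Theta_k=r\cos kt$, $k\geq2$, we have in complex notation
\[
 \nabla\Theta_k=e^{it}(\cos kt-ik\sin kt).
\]
This curve winds $1-k$ times around $0$. Hence $m_{\Theta_k}(0,0)=k-1$, and $0\in\partial_p\Theta_k(0)$ if and only if $p\nmid k-1$. The set $\partial_p\Theta_{p+1}(0)$ separates $0$ from infinity, so it is not acyclic. Thus Theorem~\ref{thm:surj} also lies outside the scope of the Eilenberg--Montgomery fixed point theorem \cite{EM}.
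\end{example}

\begin{corollary}[Incomparability] \label{cor:incomparable}
If $p\neq q$ are primes, then $\partial_q\not\subset\partial_p$.
\end{corollary}

\begin{proof}
By Example~\ref{ex:homogeneous}(b), $0\in\partial_q\Theta_{p+1}(0)\setminus\partial_p\Theta_{p+1}(0)$.
\end{proof}

\section{The Minimal Subdifferentials} \label{sec:minimal}

\subsection{The Classification Theorem}

We can now answer the question of the introduction.

\begin{theorem}[Classification] \label{thm:main}
Fix $\bar c>0$. For a subdifferential $\partial$, the following assertions are equivalent:
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=2.2em]
 \item $\partial_p\subset\partial$ for some prime $p$.
 \item $\Id+cT^\partial$ is surjective for every $c>0$ and every composite operator for which $T^C$ is star-monotone.
 \item $\Id+cT^\partial_{\cL}$ is surjective for every $c>0$ and every star quasiconvex--concave $\cL$ with definable $\phi$ and $\psi$.
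 \item $\Id+\bar c\,T^\partial_{\cL}$ has dense range whenever $d\geq1$, $A=\Id$, the functions $\phi,\psi\in\D_d$ are strongly star-convex at $0$, and $\psi$ is smooth.
\end{enumerate}
The minimal subdifferentials with these properties are exactly the pairwise distinct $\partial_2,\partial_3,\partial_5,\dots$, and there is no smallest one.
\end{theorem}

Theorem~\ref{thm:surj} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) holds because $T^C_{\cL}$ is star-monotone. The problems in (d) are star quasiconvex--concave with saddle point $(0,0)$, so (c)$\Rightarrow$(d). The last sentence of the theorem follows from the equivalence, Theorem~\ref{thm:calculus} and Corollary~\ref{cor:incomparable}.

It remains to prove (d)$\Rightarrow$(a). \emph{For the rest of this section, $\partial$ is a subdifferential that contains no $\partial_p$.} We construct a problem that violates (d).

\subsection{An Inclusion Without Solutions}

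We say that $\partial$ \emph{omits} a regular point $z\in\Gamma_h$ if $z\notin\gph(\partial h)$.

\begin{proposition} \label{prop:field}
There are $n\geq2$, a compactly supported $f\in\D_n$ and a compactly supported smooth map $F:\R^n\to\R^n$ such that
\begin{equation}\label{eq:no-solution}
 0\notin x+F(x)+\partial f(x),\qquad\forall\,x\in\R^n .
\end{equation}
\end{proposition}

\begin{proof}
The graphs of $\partial$ are closed and $\partial_p\not\subset\partial$. So, for each prime $p$, $\partial$ omits a regular point whose multiplicity is not divisible by $p$. The multiplicities of the omitted points therefore generate $\mathbb Z$. Allowing repetitions, we find finitely many omitted points $z_i\in\Gamma_{h_i}$ and signs such that
\begin{equation}\label{eq:bezout}
 \sum_i\pm\, m_{h_i}(z_i)=1 .
\end{equation}

Let $\ell_i$ be the affine map given by Lemma~\ref{lem:multiplicity}(b) at $z_i$, and let $n$ exceed the number of variables of every $h_i$. Regard $h_i$ as a function of $(x,x')\in\R^n$ that does not depend on $x'$. Replace $\ell_i$ by $(\ell_i(x),E_i'x')$, where $E_i'$ is invertible. By choosing the sign of $\det E_i'$, we make the local degree equal to the $i$-th term of \eqref{eq:bezout}. After translations, and using (D3), we obtain points $o_i$ and a radius $r>0$ with the following properties. The balls $\overline B(o_i,3r)$ are disjoint and, with $U_i:=B(o_i,r)$,
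\begin{gather*}
 0\notin\ell_i(o_i)+\partial h_i(o_i),\qquad 0\notin\ell_i(x)+\partial^Ch_i(x)\quad\text{for }x\in\overline U_i\setminus\{o_i\},\\
 \sum_i\deg(\ell_i+\partial^Ch_i,U_i)=1 .
\end{gather*}
Using cutoff functions, choose a compactly supported $f\in\D_n$ equal to $h_i$ on $B(o_i,2r)$. By (D2), these relations hold with $f$ in place of $h_i$. Let $L$ be a Lipschitz constant of $f$.

We now construct a continuous $G:\R^n\to\R^n$ such that $G+\partial f$ has no zero. On the shell $r/2\leq\norm{x-o_i}\leq r$, separation, upper semicontinuity and a partition of unity give a continuous field $V_i$ with
\[
 \ip{V_i(x)}{u}>0,\qquad\forall\,u\in\ell_i(x)+\partial^Cf(x).
\]
On $\overline U_i$, set $G(x):=\ell_i(x)+t\,(\norm{x-o_i}-r/2)^+V_i(x)$, which means $G=\ell_i$ inside the shell. For every $t\geq0$, the operator $G+\partial^Cf$ has no zero in $\overline U_i\setminus\{o_i\}$. Hence its degree on $U_i$ does not depend on $t$, and $G+\partial f$ has no zero in $\overline U_i$. Fix $t$ so large that $\norm{G}>L$ on every $\bd U_i$. The homotopy $G+s\,\partial^Cf$, $s\in[0,1]$, then gives $\sum_i\deg(G,U_i)=1$.

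Choose $R>L$ with $\bigcup_i\overline U_i\subset B(0,R)$, and put $G:=\Id$ outside $B(0,R)$. The manifold $\Omega:=\overline B(0,R)\setminus\bigcup_iU_i$ is connected because $n\geq2$. On its boundary, $G/\norm{G}$ has degree $1-\sum_i\deg(G,U_i)=0$. Extend $G/\norm G$ to $\Omega$ by Theorem~\ref{thm:hopf}, and extend $\norm G$ by Tietze's theorem with values greater than $L$. Then $\norm G>L$ outside $\bigcup_iU_i$, so $G+\partial f$ has no zero in $\R^n$.

The function $x\mapsto\operatorname{dist}(0,G(x)+\partial f(x))$ is positive and lower semicontinuous, and it tends to infinity with $\norm x$. Its infimum is thus positive. The compactly supported map $G-\Id$ is a uniform limit of polynomial maps multiplied by a smooth cutoff function. Any sufficiently close approximation $F$ satisfies \eqref{eq:no-solution}.
\end{proof}

We fix $f$ and $F$ as in Proposition~\ref{prop:field}, a Lipschitz constant $L>0$ of $f$, and $b:=\max\norm F$. There is $\delta>0$ such that
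\begin{equation}\label{eq:robust}
 \norm{x-y}\leq\delta,\quad\eta\in\partial f(y)\quad\Longrightarrow\quad\max_{1\leq i\leq n}|x_i+F_i(x)+\eta_i|\geq\delta .
\end{equation}
Indeed, a sequence of counterexamples with $\delta\to0$ would be bounded, and by (D1) a cluster point would violate \eqref{eq:no-solution}.

\subsection{From Vector Fields to Potentials}

The field $F$ need not be a gradient. We imitate it by means of auxiliary variables $w$. The next lemma gives a uniformly small function $P(t,w)$ whose slope in $t$ is large wherever $\frac12\ip{Jw}{w}+P(t,w)$ is stationary in $w$.

\begin{lemma}[Small functions with large slope] \label{lem:slope}
Let $\varepsilon\in\,]0,1[$. There are $N\geq1$, an invertible symmetric matrix $J\in\R^{N\times N}$ and a globally Lipschitz $P\in\D_{1+N}$ with $|P|\leq\varepsilon$, together with a representation
\[
 P(t,w)=\sum_la_l(t)\,h\bigl(G_l(t,w)\bigr)
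\]
in which $a_l\geq0$ and $w\mapsto(G_l(t,w))_l$ is a linear isomorphism for each $t$, such that the following holds. If
\begin{equation}\label{eq:fiber}
 (\tau,\omega)\in\Delta^\partial P(t,w),\qquad\sigma\in[0,1],\qquad Jw+\sigma\omega=0,
\end{equation}
then:
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=2.2em]
 \item $\sigma\tau\geq-\varepsilon$;
 \item $\tau\geq1/\varepsilon$, provided that $\sigma=1$ and $|t|\leq1/\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi:\R^n\to[0,1]$ be smooth, compactly supported and equal to $1$ near $0$. Define
\[
 h(x,\lambda):=\chi(\lambda)\bigl(\ip{F(x)}{\lambda}+f(x+\lambda)-f(x)\bigr).
\]
Then $h\in\D_{2n}$ has compact support, and $|h(x,\lambda)|\leq C\norm\lambda$ with $C:=b+L$. Near $\lambda=0$, it coincides with the separated representation $\ip{F(x)}{\lambda}+f(x+\lambda)+(-f)(x)$, whose last term does not depend on $\lambda$. Hence (D2) and (D3) give
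\begin{equation}\label{eq:diagonal}
 (\alpha,\beta)\in\partial h(x,0)\quad\Longrightarrow\quad\beta\in F(x)+\partial f(x).
\end{equation}
Let $Z$ be the set of all $(t,x,\lambda,\alpha,\beta)$ such that
\[
 |t|\leq1,\qquad(\alpha,\beta)\in\partial h(x-t\lambda,\lambda),\qquad\lambda+\alpha=0,\qquad x+\beta-t\alpha=0 .
\]
It is closed by (D1), and it is bounded because $\alpha$ and $\beta$ are. A point of $Z$ with $\lambda=0$ would have $\alpha=0$ and $x+\beta=0$, contrary to \eqref{eq:no-solution} and \eqref{eq:diagonal}. So there is $\kappa>0$ with $\norm\lambda^2\geq\kappa$ on $Z$.

Choose, in this order, an integer $M\geq1$, numbers $\theta,\nu>0$ and an integer $I$ such that
\[
 M\geq\frac{8C^2}{\kappa\varepsilon^2},\qquad4M\theta\max|h|\leq\varepsilon,\qquad\theta\nu=\frac{2}{\kappa\varepsilon},\qquad I\geq\frac{\nu}{\varepsilon}.
\]
Let $s:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $]-2M,2M[$, with $|s'|\leq2/M$. For $w=(x_l,\lambda_l)_{|l|\leq I}$, where $l$ is an integer and $x_l,\lambda_l\in\R^n$, put $t_l:=\nu t-l$ and
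\[
 P(t,w):=\theta\sum_{|l|\leq I}s(t_l)\,h(x_l-t_l\lambda_l,\lambda_l),\qquad Jw:=\theta\,(\lambda_l,x_l)_{|l|\leq I}.
\]
This representation has the required form. Each term has compact support in the variables on which it depends, so $P$ is globally Lipschitz. Call $l$ \emph{active} if $|t_l|<2M$. At most $4M$ indices are active, so $|P|\leq\varepsilon$.

Assume \eqref{eq:fiber}. There are $(\alpha_l,\beta_l)\in\partial h(x_l-t_l\lambda_l,\lambda_l)$ such that $\tau=\theta\nu\sum_l\tau_l$ and $\omega=(\omega_l)_l$, where
\begin{align*}
 \tau_l&=s'(t_l)\,h(x_l-t_l\lambda_l,\lambda_l)-s(t_l)\ip{\alpha_l}{\lambda_l},\\
 \omega_l&=\theta s(t_l)\,(\alpha_l,\beta_l-t_l\alpha_l).
\end{align*}
If $l$ is not active, then $\tau_l=0$. For every $l$, the $x_l$-component of $Jw+\sigma\omega=0$ reads $\lambda_l=-\sigma s(t_l)\alpha_l$. Therefore
\begin{equation}\label{eq:square}
 \sigma\tau_l=\norm{\lambda_l}^2+\sigma s'(t_l)\,h(x_l-t_l\lambda_l,\lambda_l)\geq\norm{\lambda_l}^2-\frac{2C}{M}\norm{\lambda_l}\geq-\frac{C^2}{M^2}.
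\end{equation}
Summing over the active indices gives $\sigma\tau\geq-4\theta\nu C^2/M\geq-\varepsilon$, which is (a).

Now let $\sigma=1$ and $|t|\leq1/\varepsilon$. Since $|\nu t|\leq I$, some index $l$ has $|t_l|\leq1$. For this index, $s(t_l)=1$ and $s'(t_l)=0$. The $l$-th block of $Jw+\omega=0$ then says that $(t_l,x_l,\lambda_l,\alpha_l,\beta_l)\in Z$, so $\tau_l=\norm{\lambda_l}^2\geq\kappa$. Using \eqref{eq:square} for the other active indices, we get
\[
 \tau\geq\theta\nu\kappa-\varepsilon=\frac2\varepsilon-\varepsilon\geq\frac1\varepsilon.\qedhere
\]
\end{proof}

We attach two copies of $P$ to each coordinate $x_i$, one for each direction. The sign of the residual in \eqref{eq:robust} decides which copy is switched on.

\begin{proposition} \label{prop:potential}
There are $d\geq1$, an invertible symmetric $Q\in\R^{d\times d}$ and a compactly supported $g\in\D_d$ such that
\begin{equation}\label{eq:no-critical}
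 0\notin Qz+\partial g(z),\qquad\forall\,z\in\R^d .
\end{equation}
\end{proposition}

\begin{proof}
Let $\rho:\R\to[0,1]$ be smooth, with $\rho=0$ on $]-\infty,0]$ and $\rho=1$ on $[\delta,+\infty[$. Choose $\varepsilon\in\,]0,1[$ so small that, with $\varepsilon':=2\sqrt n\,\varepsilon\max|\rho'|$,
\[
 \varepsilon'\leq\delta,\qquad\bigl(1+\max\norm{DF}\bigr)\varepsilon'\leq1,\qquad L+b+2<1/\varepsilon .
\]
Take $N$, $J$ and $P$ from Lemma~\ref{lem:slope}. The variable $z$ consists of $x,y,\eta\in\R^n$ and of vectors $w_i^\pm\in\R^N$, $1\leq i\leq n$. Put $r:=x+F(x)+\eta$, and define the symmetric matrix $Q$ and the function $g_0$ by
\begin{align*}
 \tfrac12\ip{Qz}{z}&:=\tfrac12\norm x^2+\ip{\eta}{x-y}+\tfrac12\sum_{i=1}^n\Bigl(\ip{Jw_i^+}{w_i^+}+\ip{Jw_i^-}{w_i^-}\Bigr),\\
 g_0(z)&:=f(y)+\sum_{i=1}^n\Bigl(\rho(r_i)P(x_i,w_i^+)+\rho(-r_i)P(-x_i,w_i^-)\Bigr).
\end{align*}
Since $Qz=(x+\eta,\,-\eta,\,x-y,\,(Jw_i^\pm))$, the matrix $Q$ is invertible. The function $g_0$ is bounded and globally Lipschitz. Expanding $P$ gives a representation of $g_0$ with nonnegative coefficients. It is separated, because for fixed $(x,\eta)$ its inner maps form a linear isomorphism in the remaining variables.

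Suppose that $0\in Qz+\partial g_0(z)$. By (D3), there are $(\tau_i^\pm,\omega_i^\pm)\in\Delta^\partial P(\pm x_i,w_i^\pm)$ such that, with
\begin{align*}
 e_i&:=\rho'(r_i)P(x_i,w_i^+)-\rho'(-r_i)P(-x_i,w_i^-),\\
 \zeta_i&:=\rho(r_i)\tau_i^+-\rho(-r_i)\tau_i^-,
\end{align*}
the components of the inclusion in $x$, $y$, $\eta$ and $w_i^\pm$ read
\begin{gather}
 x+\eta+(\Id+DF(x))^\top e+\zeta=0,\label{eq:x-component}\\
 \eta\in\partial f(y),\qquad x-y+e=0,\qquad Jw_i^\pm+\rho(\pm r_i)\,\omega_i^\pm=0.\label{eq:other-components}
\end{gather}
Since $|P|\leq\varepsilon$, we have $\norm{x-y}=\norm e\leq\varepsilon'\leq\delta$. By \eqref{eq:robust}, $|r_i|\geq\delta$ for some $i$. Let $\iota$ be the sign of $r_i$, and put $\tau:=\tau_i^\iota$. Then $\rho(\iota r_i)=1$ and $\rho(-\iota r_i)=0$, so $\zeta_i=\iota\tau$. From \eqref{eq:x-component} and the definition of $r$,
\begin{equation}\label{eq:balance}
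 |\iota(x_i+\eta_i)+\tau|\leq1,\qquad\iota(x_i+\eta_i)=|r_i|-\iota F_i(x)\geq-b .
\end{equation}
In particular, $\tau\leq b+1$.

By \eqref{eq:other-components}, Lemma~\ref{lem:slope} applies at $(\iota x_i,w_i^\iota)$ with $\sigma=1$. Part (a) gives $\tau\geq-1$, so \eqref{eq:balance} yields $|x_i+\eta_i|\leq b+2$. Since $\norm\eta\leq L$, it follows that $|x_i|<1/\varepsilon$. Part (b) now gives $\tau\geq1/\varepsilon>b+1$, a contradiction. Thus \eqref{eq:no-critical} holds for $g_0$.

Finally, let $g(z):=\chi(z/R)g_0(z)$, where $\chi$ is a smooth compactly supported function equal to $1$ on the unit ball. The Lipschitz constant of $g$ is bounded independently of $R\geq1$. Hence all solutions of $0\in Qz+\partial g(z)$ lie in a ball that does not depend on $R$. For large $R$ we have $g=g_0$ near this ball, and (D2) gives \eqref{eq:no-critical}.
\end{proof}

\subsection{A Star-convex Problem Without a Proximal Step}

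\begin{proof}[Proof of Theorem~\ref{thm:main}, \textnormal{(d)}$\Rightarrow$\textnormal{(a)}]
Take $Q$ and $g$ from Proposition~\ref{prop:potential}. Let $L_g$ be a Lipschitz constant of $g$, and put $\mu:=1+1/\bar c$. Choose a smooth $\Psi:\R^d\to\R$ with
\[
 \Psi(v)=\tfrac12\ip{Q^{-1}v}{v}\ \text{ if }\norm v\leq L_g+1,\qquad\Psi(v)=\tfrac\mu2\norm v^2\ \text{ if }\norm v\geq L_g+2 .
\]
Choose $R>\max\{\norm{\nabla\Psi(v)}:\norm v\leq L_g+2\}$ such that $B(0,R)$ contains the support of $g$. Let $\vartheta:\R\to\R$ be smooth and nondecreasing, with $\vartheta(t)=0$ for $t\leq R^2$ and $\vartheta(t)=t$ for large $t$. Set $\Phi(u):=g(u)+\frac\mu2\vartheta(\norm u^2)$. We claim that the system
\begin{equation}\label{eq:system}
 v\in\partial\Phi(u),\qquad u=-\nabla\Psi(v)
\end{equation}
has no solution. If $\norm u<R$, then $v\in\partial g(u)$, so $\norm v\leq L_g$ and $u=-Q^{-1}v$. This contradicts \eqref{eq:no-critical}. If $\norm u\geq R$, the second relation forces $\norm v>L_g+2$, so $u=-\mu v$ and $\ip uv<0$. But the first relation gives $v=\mu\vartheta'(\norm u^2)u$, so $\ip uv\geq0$. The claim follows.

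The functions $g_1:=\Phi-\frac\mu2\norm\cdot^2$ and $g_2:=\Psi-\frac\mu2\norm\cdot^2$ are supported in a compact set $K$. Let $C>0$ bound their absolute values and their Lipschitz constants. Choose $a\in\R^d$ so far from the origin that $\frac14\norm x^2\geq C(1+\norm x)$ on $a+K$, and define
\[
 \phi(x):=\tfrac12\norm x^2+g_1(x-a),\qquad\psi(y):=\tfrac12\norm y^2+g_2(y-a),\qquad A:=\Id .
\]
Then $\phi\geq0=\phi(0)$, and $\ip\xi x\geq\phi(x)+\frac14\norm x^2$ for all $\xi\in\partial^C\phi(x)$. Hence the locally Lipschitz function $t\mapsto\phi(tx)/t-\frac t4\norm x^2$ has a nonnegative derivative almost everywhere on $]0,1]$. It follows that
\[
 \phi(tx)+\tfrac14t(1-t)\norm x^2\leq t\phi(x),\qquad t\in[0,1].
\]
Thus $\phi$ is strongly star-convex at $0$ with modulus $1/2$, and so is the smooth function $\psi$.

By Remark~\ref{rem:axioms}, $\partial\phi(a+u)=a-u/\bar c+\partial\Phi(u)$ and $\nabla\psi(a+v)=a-v/\bar c+\nabla\Psi(v)$. Therefore
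\[
 (\Id+\bar c\,T^\partial_{\cL})(a+u,a+v)=\bigl(a,(1+2\bar c)a\bigr)+\bar c\,\Bigl(\bigl(\partial\Phi(u)-v\bigr)\times\{\nabla\Psi(v)+u\}\Bigr).
\]
Since \eqref{eq:system} has no solution, the point $(a,(1+2\bar c)a)$ is not in the range. The range is closed, because the graph is closed and star monotonicity of $T^C_{\cL}$ at $0$ gives $\norm z\leq\norm{z'}$ whenever $z'\in z+\bar c\,T^\partial_{\cL}(z)$. So the range is not dense, and (d) fails.
\end{proof}

\section{Applications to Nonsmooth Minimax Problems} \label{sec:applications}

We first record that the sharper steps keep the known rates.

\begin{corollary}[Proximal points modulo $p$] \label{cor:ppa}
Let $\phi$ and $\psi$ be definable, and let $\cL$ be star quasiconvex--concave at $z^\ast$ with moduli $\gamma_1,\gamma_2\geq0$. For every prime $p$, the iteration \eqref{eq:ppa} with $\partial=\partial_p$ is well defined for all initial points, parameters and tolerances. If $\gamma:=\min\{\gamma_1,\gamma_2\}/2>0$, then every sequence it generates satisfies
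\[
 \norm{z_{k+1}-z^\ast}\leq\frac{\norm{z_k-z^\ast}+\varepsilon_k}{1+\gamma c_k}.
\]
\end{corollary}

\begin{proof}
The steps exist by Theorem~\ref{thm:surj}. They are also steps for $T^C_{\cL}$, so the estimate is that of \cite[Theorem~5.5 and Corollary~5.6]{BLY}.
\end{proof}

The classification also gives a test for a given subdifferential.

\begin{corollary}[Coprime multiplicities] \label{cor:test}
A subdifferential violates the assertions of Theorem~\ref{thm:main} if and only if the multiplicities of the regular points that it omits have greatest common divisor $1$. This happens for the limiting and symmetric subdifferentials, and for every subdifferential with $0\notin\partial\Theta_3(0)\cup\partial\Theta_4(0)$.
\end{corollary}

\begin{proof}
By closedness, $\partial_p\subset\partial$ exactly when $p$ divides all omitted multiplicities. We have $\norm{\nabla\Theta_2}\geq1$ away from $0$. Moreover, $\Theta_2$ and $-\Theta_2$ have no Fr\'echet subgradient at $0$, since each equals $-\norm\cdot$ on a line. So the limiting and symmetric subdifferentials omit $(0,0)\in\Gamma_{\Theta_2}$. By Example~\ref{ex:homogeneous}(b), this point has multiplicity $1$, and the corresponding points for $\Theta_3$ and $\Theta_4$ have multiplicities $2$ and $3$.
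\end{proof}

The next statement does not refer to the axioms. Write $J^p_c:=(\Id+cT^p_{\cL})^{-1}$.

\begin{corollary}[Two primes may have no common step] \label{cor:two-primes}
Let $p\neq q$ be primes and let $c>0$. There are a problem \eqref{eq:minimax} with $A=\Id$ and with semialgebraic, strongly star-convex $\phi$ and $\psi$, and an open ball of points $z$, such that $J^p_c(z)$ and $J^q_c(z)$ are nonempty and disjoint.
\end{corollary}

\begin{proof}
Work in the semialgebraic structure. By Remark~\ref{rem:axioms}, $\partial:=\partial_p\cap\partial_q$ is a subdifferential. By Corollary~\ref{cor:incomparable}, it violates Theorem~\ref{thm:main}(a). Hence, for some problem as in (d) with $\bar c=c$, the range of $\Id+cT^\partial_{\cL}$ misses a ball. Let $z$ lie in this ball. Both sets are nonempty by Theorem~\ref{thm:surj}. The subgradients of $\phi$ and $\psi$ used in a step from $z$ to $(x,y)$ are determined by $z$ and $(x,y)$. A common point of the two sets would thus be a step for $\partial$, which is impossible.
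\end{proof}

For the limiting subdifferential, failure can be checked by hand in the plane.

\begin{example}[No limiting step] \label{ex:limiting}
Let $\phi(t)=\psi(t):=\frac12t^2+(1-|t-3|)^+$ on $\R$, with $A:=3$ and $c:=1$. Then $t\xi\geq t^2/2$ for all $\xi\in\partial^C\phi(t)$, so both functions are strongly star quasiconvex at $0$ \cite[Lemma~5.2]{BLY}. A limiting step from $(-3,15)$ to $(3+u,3+v)$ would satisfy
\[
 2u-3v=s_1,\qquad3u+2v=s_2,
\]
where $-s_1$ and $-s_2$ are limiting subgradients of $(1-|\cdot|)^+$ at $u$ and $v$. Since $|s_i|\leq1$, we get $u^2+v^2\leq2/13$. In this region, $s_1,s_2\in\{-1,1\}$, $s_1u\geq0$ and $s_2v\geq0$. However,
\[
 13\,s_1u=2+3s_1s_2,\qquad13\,s_2v=2-3s_1s_2,
\]
and one of these numbers is negative. Hence no such step exists.
\end{example}

\section{Conclusions} \label{sec:conclusions}

For definable star quasiconvex--concave problems, the existence of proximal steps depends on a divisibility condition. A subdifferential may discard pieces of the Clarke graph exactly as long as their multiplicities have a common prime factor. Each prime therefore gives one minimal notion of stationarity, with the usual calculus and the same convergence estimates as Clarke's.

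The results concern existence in finite dimensions, and we give no algorithm for computing a $\partial_p$-stationary step. The problems built in Section~\ref{sec:minimal} have many variables. We do not know the least dimension in which Corollary~\ref{cor:two-primes} holds, nor whether the classification extends to locally Lipschitz functions that are not definable.

\end{document}
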